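# Lifting and Polynomial Chvátal Rank for Integer-Free Rational Polyhedra

Claude

*Autonomous unpublished manuscript*

We show that every rational polyhedron in $\mathbb R^n$ without integer points has Chvátal rank $O(n^5\log^6 2n)$, whatever its coefficients. The best earlier bound known to us is $n^{O(n)}$. The proof lifts inequalities from restrictions in which general integer variables are fixed at arbitrary integer values. For a rational polyhedron with integer points, we show that the rank lies between $\tau$ and $\mathrm{poly}(n)(\tau+1)\log(\tau+2)$, where $\tau$ measures how far the polyhedron protrudes from its integer hull along integer directions. As an application, for integer matrices with subdeterminants at most $\Delta$ in absolute value, we obtain the rank bound $\mathrm{poly}(n)\,\Delta\log(\Delta+1)$.

*Subject classifications:* integer programming: theory, lifting, cutting planes, Chvátal rank.

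## 1. Introduction

Rounding is the basic way of building superadditive functions, and superadditive functions lift inequalities independently of the sequence. Atamtürk (2004) extends the latter fact from 0–1 variables to general integer variables and interprets one mixed-integer rounding step as lifting. Here we ask how many nested rounding steps are needed to reach all valid inequalities of a pure integer program with general integer variables. This number is the Chvátal rank (Chvátal 1973).

For polytopes in $[0,1]^n$ the answer is nearly complete. The rank is at most $n$ if the polytope is *integer-free*, that is, contains no integer point (Bockmayr et al. 1999). It is $O(n^2\log n)$ in general (Eisenbrand and Schulz 2003), and it can be $\Omega(n^2)$ (Rothvoss and Sanità 2017).

For general integer variables, the bounds known to us are exponential in $n$. Cook et al. (1987) prove $n^{O(n)}$ for integer-free rational polyhedra, against a lower bound of $n$ (Chvátal et al. 1989). Cook et al. (1986) deduce $n^{O(n)}\Delta^{n+1}$ for integer matrices with subdeterminants at most $\Delta$ in absolute value. Both bounds are still in use; see Eisenbrand and Rothvoss (2025). Bhardwaj and Narayanan (2026) show that the rank under the stronger split cuts is polynomial in the input length. That statement is false for the Chvátal rank, even in the plane.

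We prove that the Chvátal rank of an integer-free rational polyhedron is polynomial in the dimension alone (Theorem 4). We then estimate the rank of every other rational polyhedron by one geometric parameter $\tau$, up to a factor polynomial in $n$ and logarithmic in $\tau$ (Theorem 10). Thus long protrusions in integer directions are the only cause of superpolynomial rank. In §5 we derive bounds that are nearly linear in $\Delta$ and in the range of the variables, and a bound for programs with few rows and small coefficients that does not depend on the number of variables. All of these results concern the depth of derivations, not their length or the time needed to find them.

## 2. Sequential Lifting from Interior Restrictions

Let $P\subseteq\mathbb R^n$ be a rational polyhedron and $H=\operatorname{conv}(P\cap\mathbb Z^n)$. Put $P^0=P$, $\sigma_t(\pi)=\sup\{\pi x: x\in P^t\}$, and

$$P^{t+1}=\{x\in P^t:\ \pi x\le\lfloor\sigma_t(\pi)\rfloor\text{ for all }\pi\in\mathbb Z^n\text{ with }\sigma_t(\pi)\text{ finite}\}.$$

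The *rank* of $P$ is the least $t$ with $P^t=H$. We use the following standard facts (Schrijver 1986, Chapters 16 and 23). Each $P^t$ is a rational polyhedron, the rank is finite, and $F^t=F\cap P^t$ for every face $F$ of $P$. If $H\neq\varnothing$, then $H$ and $P$ have the same recession cone. Unimodular changes of variables and integer translations preserve the rank.

**Theorem 1** (Flatness theorem, with the bound of Reis and Rothvoss 2023). *There is $\omega=\omega(n)=O(n\log^3 2n)$ with the following property. For every nonempty integer-free rational polyhedron $K\subseteq\mathbb R^d$, $1\le d\le n$, some nonzero $g\in\mathbb Z^d$ satisfies $|g(x-x')|\le\omega$ for all $x,x'\in K$.*

The theorem is usually stated for convex bodies. The other cases follow: a lower dimensional rational polyhedron has width zero, and an unbounded one remains integer-free when the span of its recession cone is factored out. Throughout, let

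$$\rho=\lfloor n\omega\rfloor+1,\qquad r=4n\rho^2+3.$$

The first lemma says that every point of an integer-free polyhedron has small slack in some valid inequality whose left-hand side has integer coefficients and is fractional at that point.

**Lemma 2.** *If $P$ is integer-free and $y\in P$, then there is $\pi\in\mathbb Z^n$ such that $\pi y\notin\mathbb Z$ and $\pi(x-y)\le n\omega$ is valid for $P$.*

*Proof.* For $k=1,2,\dots$, while changing variables unimodularly, we construct inequalities

$$(x_k-y_k)+\sum_{j<k}\mu_{kj}(x_j-y_j)\le\omega\tag{1}$$

that are valid for $P$ and have real coefficients $\mu_{kj}$.

Suppose that the first $k-1$ inequalities have been constructed and that $y_1,\dots,y_{k-1}$ are integers. Then $k\le n$, because $y\notin\mathbb Z^n$. The restriction of $P$ obtained by setting $x_j=y_j$ for $j<k$ is a nonempty integer-free rational polyhedron in the variables $x_k,\dots,x_n$. Theorem 1 gives a direction of width at most $\omega$, which we may take to be primitive. A unimodular change of $x_k,\dots,x_n$ makes this direction the coordinate $x_k$ and does not affect the earlier inequalities.

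Now $x_k-y_k\le\omega$ is valid for the restriction. Linear programming duality supplies multipliers for the equations $x_j=y_j$ that lift it to (1). If $y_k\in\mathbb Z$, we continue with $k+1$.

The construction stops at some $k\le n$ with $y_k\notin\mathbb Z$. Start from the $k$th inequality. For $j=k-1,\dots,1$, in this order, add the $j$th inequality with the multiplier in $[0,1)$ that makes the coefficient of $x_j$ an integer. This leaves the coefficients of $x_{j+1},\dots,x_k$ unchanged. The result implies $\pi(x-y)\le k\omega$, where $\pi$ is integral, $\pi_k=1$, and $\pi_j=0$ for $j>k$. Hence $\pi y\equiv y_k\pmod 1$. □

**Remark 1.** An inequality that is valid only for the integer points of a restriction may have no lifting when variables are fixed strictly between their bounds; see Wolsey (1976) and Atamtürk (2004, Remark 2 and Corollary 4). We lift inequalities that are valid for the whole restricted polyhedron, so the coefficients always exist. Making them integral costs at most $\omega$ per fixed variable. It matters that the corrections use the unrounded inequalities (1), as otherwise the cost could double with each variable.

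**Remark 2.** The correction step resembles size reduction of a lattice basis. For the center of an ellipsoid, statements of this kind are transference theorems; see Håstad (1988). Lemma 2 bounds $\pi(x-y)$ on one side only, but it holds at every point of $P$, including boundary points.

## 3. Bounds on the Rank of Integer-Free Polyhedra

Let $P$ be nonempty and integer-free. Cook et al. (1987) remove parallel slices of $P$ one after another, which multiplies their bound by about $\omega$ in each dimension. We instead use one family of convex functions, whose values are polynomially bounded and whose common upper bound falls by one every two rounds.

**Definition 1.** Let $\phi:\mathbb R\to\mathbb R$ be the maximum of $0$ and the affine functions

$$(2k+1)s-k(k+1)/2,\qquad k=0,1,2,\dots\tag{2}$$

Thus $\phi(s)=0$ for $s\le0$, and for $s\ge0$ the function $\phi$ interpolates $2s^2$ linearly between consecutive multiples of $1/2$. It is nondecreasing, it is positive for $s>0$, and all its affine pieces have integer coefficients. For $a\in\{\frac12,1,\frac32,\dots\}$, the pieces $k=2a-1$ and $k=2a$ give

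$$\phi(s)\ge 4as-2a^2+|s-a|,\quad\text{with equality if }|s-a|\le\tfrac12.\tag{3}$$

Let $\Pi=\{\pi\in\mathbb Z^n:\sigma_0(\pi)<\infty\}$. For $\pi\in\Pi$, and for each linearly independent set $S\subseteq\Pi$, including the empty set, define

$$h_\pi(x)=\pi x-\lfloor\sigma_0(\pi)\rfloor+\rho,\qquad \Psi_S(x)=\sum_{\pi\in S}\phi(h_\pi(x)).$$

**Lemma 3.** *Let $\beta$ be an integer. If $\Psi_S\le\beta$ on $P^t$ for all $S$, then $\Psi_S<\beta$ on $P^{t+1}$ and $\Psi_S\le\beta-1$ on $P^{t+2}$ for all $S$.*

*Proof.* Suppose that $y\in P^{t+1}$ and $\Psi_S(y)=\beta$. After deleting the elements of $S$ that contribute zero, we have $h_\pi(y)>0$ for all $\pi\in S$.

Lemma 2 gives $\pi^*\in\Pi$ with $\pi^*y\notin\mathbb Z$ and $h_{\pi^*}(y)\ge\rho-n\omega>0$. If $\pi^*$ were outside the span of $S$, then $\Psi_{S\cup\{\pi^*\}}(y)>\beta$, contrary to the hypothesis. Therefore $\pi^*=\sum_{\pi\in S}\mu_\pi\pi$ for some real numbers $\mu_\pi$.

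Suppose first that $h_{\bar\pi}(y)\notin\mathbb Z$ for some $\bar\pi\in S$, and let $a=\lfloor h_{\bar\pi}(y)\rfloor+\frac12$. In $\Psi_S$, replace the term of $\bar\pi$ by $4ah_{\bar\pi}(x)-2a^2$. In every other term, replace $\phi$ by a piece (2) that is active at $y$. We obtain an affine function $\ell\le\Psi_S$ whose linear part is integral and whose constant term lies in $\frac12+\mathbb Z$. Because $\ell\le\beta$ on $P^t$, rounding gives $\ell\le\beta-\frac12$ on $P^{t+1}$. However, by (3),

$$\ell(y)=\beta-|h_{\bar\pi}(y)-a|>\beta-\tfrac12,$$

a contradiction.

Hence $a_\pi=h_\pi(y)$ is a positive integer for every $\pi\in S$, and in particular $\pi y\in\mathbb Z$. Let $\theta_\pi=\mu_\pi-\lfloor\mu_\pi\rfloor$. By (3), the affine function

$$\ell(x)=\sum_{\pi\in S}\bigl[4a_\pi h_\pi(x)-2a_\pi^2+\theta_\pi(h_\pi(x)-a_\pi)\bigr]$$

satisfies $\ell\le\Psi_S\le\beta$ on $P^t$ and $\ell(y)=\beta$. So $y$ maximizes the linear part of $\ell$ over $P^t$. This linear part is

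$$\hat\pi=\pi^*+\sum_{\pi\in S}(4a_\pi-\lfloor\mu_\pi\rfloor)\pi\in\mathbb Z^n.$$

Then $\sigma_t(\hat\pi)=\hat\pi y\notin\mathbb Z$, which contradicts $y\in P^{t+1}$. This proves the first claim.

Finally, $\Psi_S$ is a maximum of affine functions with integer coefficients. If $P^{t+1}\ne\varnothing$, each of them attains its maximum over this polyhedron, and that maximum is less than $\beta$. One more round makes each of them at most $\beta-1$. □

**Theorem 4.** *Every integer-free rational polyhedron in $\mathbb R^n$ has rank at most $4n\rho^2+2=O(n^5\log^6 2n)$.*

*Proof.* On $P^1$ we have $h_\pi\le\rho$, and therefore $\Psi_S\le2n\rho^2$ for all $S$. By Lemma 3, all $\Psi_S\le0$ on $P^t$ for $t=1+4n\rho^2$, and then all $\Psi_S<0$ on $P^{t+1}$. Since $\Psi_\varnothing=0$, the set $P^{t+1}$ is empty. □

Now suppose that $H\ne\varnothing$. For $c\in\mathbb Z^n$ bounded above on $H$, let

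$$\gamma(c)=\max\{cx:x\in H\},\qquad \operatorname{gap}_t(c)=\sigma_t(c)-\gamma(c).$$

The usual face argument, as in Cook et al. (1986, 1987), gives the following.

**Corollary 5.** *If $\operatorname{gap}_t(c)\le g$, then $\operatorname{gap}_{t'}(c)=0$ for $t'=t+1+r\lfloor g\rfloor$.*

*Proof.* After one round, $cx\le\beta$ is valid for the integer $\beta=\gamma(c)+\lfloor g\rfloor$. If $\beta>\gamma(c)$, the face $cx=\beta$ is integer-free, so it disappears within $r-1$ rounds by Theorem 4. One further round gives $cx\le\beta-1$. Repeat until $\beta=\gamma(c)$. □

## 4. The Rank of Polyhedra with Integer Points

In this section $H\neq\varnothing$.

**Definition 2.** A *spike of length* $\lambda\ge0$ is a segment $y+[0,\lambda]w\subseteq P$, with $w\in\mathbb Z^n\setminus\{0\}$, that meets $H$ exactly in the point $y$. Let $\tau$ be the supremum of the lengths of spikes.

The lower bound below is known; see Chvátal et al. (1989) and Conforti et al. (2015). We include its short proof.

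**Lemma 6.** *The rank of $P$ is at least $\tau$.*

*Proof.* Given a spike, we show by induction that $x^t=y+(\lambda-t)w\in P^t$ for all integers $0\le t<\lambda$. Let $t+1<\lambda$ and let $\pi\in\mathbb Z^n$ have finite $\sigma_t(\pi)$. If $\pi w\ge1$, then $\pi x^{t+1}\le\sigma_t(\pi)-1$. If $\pi w\le0$, then $\pi x^{t+1}\le\pi y\le\lfloor\sigma_t(\pi)\rfloor$. So $x^{t+1}\in P^{t+1}$. As $x^t\notin H$ for $t<\lambda$, the rank is at least $\lambda$. □

In particular, $\tau$ is finite. For the converse, fix

$$D=n(\lfloor\tau\rfloor+1),\qquad E=3D,\qquad M=(nE)^n,$$

$$T=1+(1+5\rho Er)\bigl(\lfloor\log_2((n!)^2M)\rfloor+1\bigr).$$

**Definition 3.** For $c\in\mathbb Z^n$ bounded above on $H$, let

$$C_t(c)=\{x\in P^t: cx\ge\gamma(c)-\operatorname{gap}_t(c)\}.$$

We call $c$ *blocked at round $t$* if $\operatorname{gap}_t(c)>0$ and $Ew\in C_t(c)-C_t(c)$ for some $w\in\mathbb Z^n$ with $cw\ne0$.

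Like Eisenbrand and Schulz (2003), we make progress on an objective by approximating it with an integer vector of small gap. Here the approximation comes from Lemma 2, applied in the space of coefficients.

**Lemma 7.** *If $c$ is not blocked at round $t$, then $\operatorname{gap}_{t'}(c)\le\operatorname{gap}_t(c)/2$ for $t'=t+1+5\rho Er$. Consequently, if $\operatorname{gap}_t(c)\le(n!)^2M$ and $\operatorname{gap}_{t+T}(c)>0$, then $c$ is blocked at some round in $[t,t+T]$.*

*Proof.* Let $V=\operatorname{gap}_t(c)$, which we may assume is positive. Translate an integer maximizer of $c$ over $H$ to the origin, so that $\gamma(c)=0$. Put $C=C_t(c)$ and $a=(4\rho E/V)c$, and consider the rational polyhedron

$$N=\{\pi\in\mathbb R^n:\ |(\pi-a)x|\le\rho E\text{ for all }x\in C\}.$$

Suppose that $N$ is integer-free. Lemma 2, applied at $a\in N$, gives $w\in\mathbb Z^n$ with $aw\notin\mathbb Z$ and $(\pi-a)w\le\rho$ for all $\pi\in N$. Then $cw\ne0$. Because $c$ is not blocked, $Ew$ lies outside the symmetric polyhedron $C-C$. By separation, there is a vector $e$ with $|ex|\le\rho E$ on $C-C$ and $e(Ew)>\rho E$. Since $0\in C$, we have $a+e\in N$, which contradicts $ew>\rho$.

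So $N$ contains an integer vector $\pi$. On $C$ we have $\pi x\le5\rho E$, and on $C\cap H$ we have $\pi x\le\rho E$. If $x\in P^t\setminus C$, then a positive multiple $x'$ of $x$ lies in $C$ and has $cx'=-V$. Hence $\pi x'\le-3\rho E$, and so $\pi x<0$. It follows that $0\le\gamma(\pi)\le\rho E$ and $\operatorname{gap}_t(\pi)\le5\rho E$.

By Corollary 5, $\pi x\le\rho E$ on $P^{t'}$. Every $x\in P^{t'}$ with $cx>0$ lies in $C$, so $ax\le2\rho E$, that is, $cx\le V/2$.

For the second claim, if $c$ is never blocked in $[t,t+T]$, repeated halving makes its gap less than one at round $t+T-1$. The gap is then zero at round $t+T$. □

The next lemma handles large gaps and keeps the size of the data out of the final bound.

**Lemma 8.** *Let $B=-B$ be a convex subset of $\mathbb R^n$, and let $U$ be a subspace spanned by integer vectors in $B$. If $Mv\in B$ for some $v\in(\mathbb Z^n+U)\setminus U$, then there are an integer $q\ge1$ and $w\in\mathbb Z^n\cap(qv+U)$ with $Ew\in B$.*

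*Proof.* Let $f_1,\dots,f_d\in B\cap\mathbb Z^n$ be a basis of $U$; note that $d<n$. Write $v=v_0+\sum_i\alpha_if_i$ with $v_0\in\mathbb Z^n$. By Dirichlet's theorem, there are integers $p_i$ and $1\le q\le(nE)^d$ with $|q\alpha_i-p_i|\le1/(nE)$. For $w=qv_0+\sum_ip_if_i$,

$$Ew=\frac{Eq}{M}(Mv)+\sum_iE(p_i-q\alpha_i)f_i.$$

This is a combination of at most $n$ points of $B$ with coefficients at most $1/n$ in absolute value. Hence $Ew\in B$. □

We also need the transference theorem of Mahler (1939) in the following form. Let $B=-B$ be a nonempty compact convex set in $\mathbb R^d$, and let $\Lambda$ be a lattice of rank $d$. If $Mv\notin B$ for every nonzero $v\in\Lambda$, then the dual lattice contains $d$ linearly independent vectors $c$ with $|cx|\le(d!)^2M$ on $B$. (If $B$ has empty interior, enlarge it slightly before applying the theorem.)

A blocked vector gives a long segment outside $H$, but the line through that segment may miss $H$. We therefore collect several independent segments.

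**Definition 4.** For $k\ge1$, a *$k$-cell* is a parallelepiped

$$Z=p+\sum_{j=1}^k[0,D/k]\,w_j$$

that is disjoint from $H$, where $w_1,\dots,w_k\in\mathbb Z^n$ are linearly independent. A $0$-cell is a point outside $H$.

Because $D\ge n$, each $w_j$ lies in $Z-Z$.

**Lemma 9.** *Let $t\ge2T$. If $P^t$ contains a $k$-cell $Z$ whose affine hull is disjoint from $H$, then $P^{t-2T}$ contains a $(k+1)$-cell.*

*Proof.* Let $W$ be the span of $w_1,\dots,w_k$, and let $L$ be the affine hull of $H+W$. It suffices to find a segment $I=p'+[0,D]w\subseteq P^{t-2T}$, with $w\in\mathbb Z^n\setminus W$, such that

$$Z'=\frac{k}{k+1}Z+\frac1{k+1}I$$

is disjoint from $H$. Indeed, $Z'$ is then a $(k+1)$-cell, and it lies in $P^{t-2T}$ by convexity.

*Case 1: $P^{t-T}\not\subseteq L$.* Let $U$ be the subspace parallel to $L$, and let $B=P^{t-2T}-P^{t-2T}$. We claim that $Ew\in B$ for some $w\in\mathbb Z^n\setminus U$.

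The space $U$ is spanned by the $w_j$ and by differences of integer points of $H$, all of which lie in $B$. If $Mv\in B$ for some $v\in(\mathbb Z^n+U)\setminus U$, the claim follows from Lemma 8.

Otherwise, apply Mahler's theorem to the images of $B$ and $\mathbb Z^n$ in $\mathbb R^n/U$. The image of $B$ is compact, because the recession cone of $P$ lies in $U$. We obtain integer vectors that span $U^\perp$, each bounded by $(n!)^2M$ in absolute value on $B$. Since $P^{t-T}\not\subseteq L$, one of these vectors or its negative, say $c$, has $\operatorname{gap}_{t-T}(c)>0$. Also $\operatorname{gap}_{t-2T}(c)\le(n!)^2M$. By Lemma 7, $c$ is blocked at some round in $[t-2T,t-T]$, which proves the claim.

Thus $P^{t-2T}$ contains a segment $p''+[0,3D]w$. Take a linear function that vanishes on $U$ but not on $w$. It is constant on $H$, constant on $Z$, and strictly monotone along the segment. So at most one point $x$ of the segment makes $(kZ+x)/(k+1)$ meet $H$. Either the first or the last third of the segment serves as $I$.

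*Case 2: $P^{t-T}\subseteq L$.* Now $Z\subseteq L\setminus(H+W)$, so a point of $Z$ violates an inequality defining a facet of $H+W$. This facet has the form $F+W$ for a face $F$ of $H$. Translate an integer point of $F$ to the origin, and let $U$ be the span of $F+W$. Then $U$ is a rational hyperplane of the subspace $L$.

By extending a basis of $\mathbb Z^n\cap U$ to one of $\mathbb Z^n\cap L$, and then to one of $\mathbb Z^n$, we can write the inequality as $cx\le0$, where $c\in\mathbb Z^n$ vanishes on $U$ and $cv_0=1$ for some $v_0\in\mathbb Z^n\cap L$. The function $cx$ is a positive constant on $Z$, so $\operatorname{gap}_t(c)>0$.

We claim that $c$ is blocked at some round $s\in[t-T,t]$. Let $V=\operatorname{gap}_{t-T}(c)$. If $V\le M$, this follows from Lemma 7. If $V>M$, let $C=C_{t-T}(c)$, let $\bar x$ maximize $c$ over $P^{t-T}$, and put $v=\bar x/V$. Then $v\in v_0+U$ and $Mv\in C\subseteq C-C$. Moreover, $C\supseteq F\cup Z$, so $U$ is spanned by integer vectors in $C-C$. Lemma 8 gives an integer vector $w$ with $cw=q\ne0$ and $Ew\in C-C$. So $c$ is blocked at round $t-T$.

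Thus $C_s(c)$ contains a segment $I'=p''+[0,3D]w$ with $cw\ne0$; in particular, $w\notin W$. Let $x^*$ maximize $c$ over $P^s$, and put $I=\frac23x^*+\frac13I'$. On $I$ we have $cx\ge\operatorname{gap}_s(c)/3>0$. Hence $cx>0$ on $Z'$, and $Z'$ is disjoint from $H$. □

**Theorem 10.** *For every rational polyhedron $P\subseteq\mathbb R^n$ that contains an integer point,*

$$\tau\le\operatorname{rank}(P)\le2nT=O\bigl(n^{10}\log^{10}(2n)\,(\tau+1)\log(\tau+2)\bigr).$$

*Proof.* The lower bound is Lemma 6. For the upper bound, suppose that $P^{2nT}\ne H$, so that $P^{2nT}$ contains a $0$-cell. Apply Lemma 9 as long as the affine hull of the current cell misses $H$. An $n$-cell has affine hull $\mathbb R^n$. Hence, for some $1\le k\le n$, we obtain a $k$-cell $Z\subseteq P$ whose affine hull meets $H$.

Measure distances in this affine hull by $\|\sum_j\alpha_jw_j\|=\max_j|\alpha_j|$, and put $\lambda=D/k$. Then $Z$ is the closed ball of radius $\lambda/2$ about its center $z$. Let $y$ be a point of $H\cap\operatorname{aff}(Z)$ nearest to $z$, so that $\|y-z\|>\lambda/2$.

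Round the coordinates of $(z-y)/\lambda$ in the basis $w_1,\dots,w_k$ to nearest integers. This gives $w\in\mathbb Z^n$ with $\|y+\lambda w-z\|\le\lambda/2$. Therefore $y+\lambda w\in Z\subseteq P$ and $w\neq0$. By convexity of the norm, each point $y+sw$ with $0<s\le\lambda$ is strictly nearer to $z$ than $y$ is, so it lies outside $H$. We have found a spike of length $\lambda\ge D/n>\tau$, a contradiction.

Finally, $2nT=O(n^4\rho^3(\tau+1)\log(n(\tau+2)))$ and $\rho=O(n^2\log^3 2n)$, which gives the stated estimate. □

**Remark 3.** Conforti et al. (2015) characterize the integer hulls that admit relaxations of arbitrarily large rank. Theorem 10 estimates the rank of each individual relaxation. A polynomial factor in $n$ is unavoidable: the polytopes of Rothvoss and Sanità (2017) have $\tau\le1$ and rank $\Omega(n^2)$. We do not claim that our exponents, or the logarithm in $\tau$, are optimal.

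## 5. Application: Bounded Data and Sequence Independent Lifting

By Theorems 4 and 10, a bound on the length of spikes is a bound on the rank.

**Proposition 11.** *Let $P\subseteq\mathbb R^n$ be a rational polyhedron.*

*(i) If $P\subseteq[0,u]^n$ with $u\ge1$, its rank is at most $\mathrm{poly}(n)\,u\log(u+1)$.*

*(ii) If $P=\{x:Ax\le b\}$, where $A$ is integral and all its square subdeterminants are at most $\Delta\ge1$ in absolute value, its rank is at most $\mathrm{poly}(n)\,\Delta\log(\Delta+1)$.*

*Proof.* If $H=\varnothing$, use Theorem 4. Otherwise, (i) holds because $\tau\le u$. For (ii) we show that $\tau\le n\Delta+1$, using the cone decomposition of Cook et al. (1986).

Let $y+[0,\lambda]w$ be a spike. Write $y$ as a convex combination of integer points of $P$, and fix a box containing these points. Among all such representations by points in the box, choose one that minimizes the weighted average of $\|z\|_2^2$. Let $z$ and $z'$ have positive weight in it.

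Let $\bar A$ be $A$ with the identity matrix appended. Consider the vectors $g$ such that each entry of $\bar Ag$ is zero or has the sign of the corresponding entry of $\bar A(z'-z)$. They form a pointed cone. By Cramer's rule, its extreme rays have integer generators with $\|\bar Ag\|_\infty\le\Delta$. So $z'-z=\sum_i\mu_ig_i$ for at most $n$ such generators, with $\mu_i\ge0$.

If some $\mu_i>1$, then $z+g_i$ and $z'-g_i$ are integer points of $P$ in the box. They have the same sum as $z$ and $z'$, and their total squared norm is smaller by $2g_i(z'-z-g_i)>0$. This contradicts the choice of the representation. Hence $\|A(z'-z)\|_\infty\le n\Delta$, and averaging over $z'$ gives $\|A(z-y)\|_\infty\le n\Delta$.

Suppose that $\lambda\ge n\Delta+1$, and consider a row $a_ix\le b_i$. If $a_iw\le0$, then $z+w$ satisfies it. If $a_iw\ge1$, then

$$a_i(z+w)\le a_iy+n\Delta+a_iw\le a_i(y+\lambda w)\le b_i.$$

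So $z+w\in P$ for every $z$ in the representation. Then $y+w\in H$, which is impossible for a spike. □

**Remark 4.** The classical triangle $\{x_1\ge0,\ x_1\le2kx_2,\ x_1+2kx_2\le2k\}$, for an integer $k\ge1$, has $u=k$, $\Delta=4k$, and $\tau\ge k$. So the dependence on $u$ and on $\Delta$ is optimal up to the logarithm. For $u=1$, the bound of Eisenbrand and Schulz (2003) is better than (i). For matrices with entries at most $\alpha$ in absolute value, (ii) and Hadamard's inequality give rank $(2n\alpha)^{O(n)}$, in place of the bound $(n\alpha)^{O(n^2)}$ used by Eisenbrand and Rothvoss (2025).

In sequence independent lifting, the coefficient of a fixed variable depends only on its column. If an entire derivation is lifted in this way, its depth does not grow. This removes the number of variables from the bound.

**Proposition 12.** *Let $P=\{x\in\mathbb R^n:Ax=b,\ l\le x\le u\}$, where $A\in\mathbb Z^{m\times n}$ has entries at most $\alpha\ge1$ in absolute value, $b$ and $l$ are integral, and each $u_j$ is an integer or $+\infty$. Then the rank of $P$ is $(2m\alpha)^{O(m)}$, independently of $n$, $b$, $l$, and $u$.*

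*Proof.* We may assume that $P\ne\varnothing$ and $l<u$. Let $G=m(2m\alpha+1)^m$. We use the proximity theorem of Eisenbrand and Weismantel (2020): if an integer program of this form is feasible, then every optimal vertex of its relaxation is within $\ell_1$-distance $G$ of an optimal integer solution.

Fix $c$ bounded above on $P$, and let $y$ be an optimal vertex. At most $m$ variables are strictly between their bounds at $y$. Shift and complement the others so that each is at its lower bound, zero, and group them by their columns. In each group keep the $G$ variables with the largest $c_j$, or all of them if there are fewer. Let $R$ index the kept variables together with those strictly between their bounds. Let $F_a$ index the remaining variables with column $a$. For each nonempty $F_a$, put $\theta_a=\max_{j\in F_a}c_j$ and introduce a variable $\xi_a$. Define

$$\hat P=\Bigl\{(x_R,\xi):\ A_Rx_R+\sum_aa\xi_a=b,\ l_R\le x_R\le u_R,\ \xi\ge0\Bigr\},$$

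with objective $c_Rx_R+\theta\xi$. The point $(y_R,0)$ is a vertex of $\hat P$, and the dual multipliers that prove $y$ optimal also prove $(y_R,0)$ optimal.

If $\hat P$ has an integer point, it has an optimal one, $(z_R,\xi)$, within distance $G$ of $(y_R,0)$. For each $a$, at least $\xi_a$ of the $G$ kept variables of that group are then zero in $z_R$. Setting $\xi_a$ of them to one, for each $a$, gives an integer point of $P$ whose objective value is no smaller. Hence $\hat P$ is integer-free if $P$ is, and otherwise $c_Rx_R+\theta\xi\le\gamma(c)$ is valid for the integer points of $\hat P$.

The polyhedron $\hat P$ has at most $m+(G+1)(2\alpha+1)^m$ variables, and its subdeterminants are at most $(m\alpha)^m$ in absolute value. By Proposition 11, its rank is at most some $t=(2m\alpha)^{O(m)}$ that does not depend on $c$.

The substitution $\xi_a=\sum_{j\in F_a}x_j$ is an integer linear map from $P$ into $\hat P$. It pulls each rounding inequality back to one that holds after the same number of rounds, so it maps $P^t$ into $\hat P^t$. If $H=\varnothing$, taking $c=0$ gives $P^t=\varnothing$. Otherwise, $cx\le c_Rx_R+\theta\xi\le\gamma(c)$ on $P^t$ for every $c$ bounded above on $P$, and so $P^t=H$. □

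**Remark 5.** The variables $\xi_a$ are general integer variables even when $P$ is a 0–1 program. The proof therefore needs Proposition 11 in the 0–1 case as well.
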